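\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}

\title{Smoothness Adaptivity at Minimal Depth:\\ The Width--Norm Trade-off for Smooth Activations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Networks with smooth activations can exploit arbitrary target smoothness at a fixed depth. Liu, Wang, Wu and Zhang proved that width $M$ gives error $O(M^{-2s/d})$ on the unit ball of $W^{s,\infty}([0,1]^d)$, using depth $6$ or $7$ and a weight bound of order at least $M^{d+2s}$. We determine the depth and weight size that this rate requires, for a class of activations containing sigmoid, tanh, SiLU and GELU. At depth $3$ (two hidden layers), with a weight bound $B$ that is any positive power of $M$, the best uniform error is $(M\min\{M,B^d\})^{-s/d}$ up to logarithmic factors, and the upper bound has no such factor. Thus depth $3$ and $B=M^{1/d}$ suffice, and neither the depth nor the exponent $1/d$ can be lowered. With all parameters in $[-1,1]$, the least depth that attains the rate is exactly $4$ for $d\ge2$ and exactly $5$ for $d=1$, whatever the value of $s$. For $d\ge3$, depth $4$ with unit weights already attains the sharp order $(M^2\log M)^{-s/d}$, and empirical risk minimization (ERM) over these networks is minimax optimal without a logarithmic loss. Depths $6$ and $8$ do the same for $d=2$ and $d=1$.
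\end{abstract}

\section{Introduction}

Many current architectures use infinitely differentiable activations such as GELU and SiLU. Approximation theory gives one reason to prefer them. A ReLU network of fixed depth has a bounded approximation order, so smoother targets can be exploited only by adding layers. \citet{liu} showed that smooth activations remove this ceiling. For every $s>0$, fully connected networks of width $M$ approximate the unit ball of $W^{s,\infty}([0,1]^d)$ with error $O(M^{-2s/d})$, at depth $6$ in $L^2$ and at depth $7$ in $L^\infty$. They call this property \emph{smoothness adaptivity}.

Their construction spends separate layers on locating the input, retrieving coefficients and multiplying. Its weight bound has order at least $M^{d+2s}$, and so deteriorates with both smoothness and dimension. Their Remark~4.3 leaves open the best accuracy for a prescribed width and weight bound. We therefore ask:
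\begin{center}
\it How many layers, and how large weights, does smoothness adaptivity require?
\end{center}

\subsection{Our Contributions}

Let $E_L(M,B)$ be the worst-case uniform error on the Sobolev ball for networks of depth $L$, width $M$ and weight bound $B$. All our results hold for every $s>0$ and impose no sparsity.
\begin{itemize}
\item \textbf{The trade-off at depth three.} When $B$ is a positive power of $M$, we prove $E_3(M,B)\lesssim(M\min\{M,B^d\})^{-s/d}$, with a lower bound that matches up to logarithms. This reduces the depth of \citet{liu} from $7$ to $3$ and their weight bound to $M^{1/d}$.
\item \textbf{The minimal depth for bounded weights.} The bound $E_L(M,1)\lesssim M^{-2s/d}$ holds if and only if $L\ge4$ when $d\ge2$, and if and only if $L\ge5$ when $d=1$.
\item \textbf{The sharp order and the exact minimax risk.} For $d\ge3$ we obtain $E_4(M,1)\asymp(M^2\log M)^{-s/d}$. ERM over this class has risk $O(n^{-2s/(2s+d)})$. Depth at most $8$ suffices for both statements in every dimension.
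\end{itemize}
The upper bounds assume that $\phi'$ or $\phi''$ decays rapidly, where $\phi$ is the activation, and the lower bounds assume analyticity. Both conditions hold for every example of \citet{liu}. Under their weaker hypotheses we still reduce the depth to $5$ (Corollary~\ref{cor:general}).

The main technical ingredient is an interpolation result for ridge functions (Lemma~\ref{lem:ridge}). One family of $O(K^d)$ neurons with weights $O(K)$ fits data on every translate of a $K^d$-point grid, with small coefficients, provided that we may choose the signs of the data. The next layer is built so that these signs do not matter.

\paragraph{Depth as a substitute for large weights.}
At depth $3$ the weight bound controls the exponent of the rate. For $d\ge2$, one further layer removes this dependence.

\section{Related Work}

\paragraph{Approximation results.}
Table~\ref{tab} lists the closest bounds. The error $M^{-s/d}$ with polynomially bounded weights is known for tanh networks of depth $3$ \citep{deryck}, and in $L^2$ at depth $2$ \citep{fu,bi}. The doubled exponent $2s/d$ requires the use of about $M^2$ weights between two hidden layers. It was obtained for ReLU by \citet{kohler} and for the sigmoid by \citet{langer}, at depths that grow with $s$. \citet{kong} obtained it for Leaky ReLU with bounded weights.

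For ReLU, \citet{shen} proved the sharp order $(M^2\log M)^{-s/d}$ when $s\le1$. \citet{nagler} proved it for all $s$ with unit weights. There the depth depends on $s$, as it must for ReLU \citep[Section~6]{liu}. \citet{li} determine a width--norm law $(M^2\log(eMB))^{-s/d}$ in $L^p$, $p<\infty$, for $s\le1$, using a purpose-built activation and at least $14$ hidden layers.

\begin{table}[ht]
\centering\small
\caption{Error in terms of the width $M$. Depth $L$ means $L-1$ hidden layers.}\label{tab}
\medskip
\begin{tabular}{|l|c|c|c|c|}\hline
Reference&Activation&Depth&Weights&Error\\\hline
\citet{nagler}&ReLU&grows with $s$&$1$&$(M^2\log M)^{-s/d}$\\
\citet{deryck}&tanh&$3$&polynomial&$M^{-s/d}$\\
\citet{langer}&sigmoid&grows with $s,d$&polynomial&$M^{-2s/d}$\\
\citet{liu}&smooth&$7$ ($6$ in $L^2$)&$M^{d+2s}$ or more&$M^{-2s/d}$\\\hline
Theorem~\ref{thm:three}&smooth&$3$&$M^{1/d}$&$M^{-2s/d}$\\
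Theorem~\ref{thm:unit}&smooth&$4$ ($5$ if $d=1$)&$1$&$M^{-2s/d}$\\
Theorem~\ref{thm:sharp}&smooth&$4+2\lfloor2/d\rfloor$&$1$&$(M^2\log M)^{-s/d}$\\\hline
\end{tabular}
\end{table}

\paragraph{Generalization results.}
The risk bounds of \citet{sh}, \citet{kohler} and \citet{liu} contain logarithmic factors. \citet{nagler} and \citet{li} remove them in their settings by combining the sharp approximation order with a covering bound. We use the same deduction.

\paragraph{Techniques.}
Several of our tools are established. Multiplication by finite differences is classical \citep{pinkus}. Splitting a grid into coarse and fine indices is central to \citet{kohler} and \citet{liu}. Trading weight size for width appears, for example, in \citet{nagler}. Grouping short blocks of a binary table by their pattern goes back to \citet{lupanov}. The first half of Lemma~\ref{lem:ridge} discretizes the Radon transform in the spirit of \citet{petrushev}. Analyticity as an obstruction for shallow networks with bounded parameters is studied by \citet{attali}.

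\section{Preliminaries}

\paragraph{Notations.}
Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $\phi,d,s,L$ and on exponents declared fixed. They never depend on $M$, $B$ or the target. We write $\cN(\tau,\mathcal G)$ for the covering number of $\mathcal G$ in the uniform norm.

\paragraph{The target function class.}
Let $\Omega=[0,1]^d$, and let $\cF^s$ be the unit ball of $W^{s,\infty}(\Omega)$, with continuous representatives. Up to equivalence of norms, its members have bounded derivatives up to order $k=\lceil s\rceil-1$, and those of order $k$ are H\"older continuous with exponent $s-k$.

\paragraph{The neural network model.}
For $L,M\ge2$ and $B\ge1$, the class $\cH^{\phi,L}(M,B)$ consists of the real functions
\[
x\mapsto W_L\,\phi(\cdots\phi(W_1x+b_1)\cdots)+b_L
\]
with at most $M$ neurons per hidden layer and all weights and biases in $[-B,B]$. This is the class of \citet{liu}. We put
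\[
E_L(M,B)=\sup_{f\in\cF^s}\ \inf_{g\in\cH^{\phi,L}(M,B)}\|f-g\|_{L^\infty(\Omega)}.
\]

\paragraph{The activation assumptions.}
The second assumption is used only for lower bounds.

\begin{assumption}\label{ass:tail}
$\phi\in C^\infty(\R)$ is not constant on $[-1,1]$, and either $\phi'$ or $\phi''$ is a Schwartz function with nonzero integral.
\end{assumption}

\begin{assumption}\label{ass:an}
$\phi$ extends holomorphically to a strip $|\operatorname{Im}z|<c$, on which $|\phi(z)|\lesssim1+|z|$.
\end{assumption}

\paragraph{Examples.}
Sigmoid and tanh satisfy Assumption~\ref{ass:tail} through $\phi'$. SiLU, GELU and softplus satisfy it through $\phi''$, with $\int\phi''=1$. All five have a bounded holomorphic derivative on $|\operatorname{Im}z|<1$, so they satisfy Assumption~\ref{ass:an}.

\section{Approximation Theory: Optimal Rates at Minimal Depth}

The three theorems of this section hold under Assumption~\ref{ass:tail}, for all $s>0$ and $d\ge1$.

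\begin{theorem}[Two hidden layers]\label{thm:three}
Fix $\beta>0$. For all $M\ge2$ and $B\ge M^\beta$,
\[
E_3(M,B)\lesssim\bigl(M\min\{M,B^d\}\bigr)^{-s/d}.
\]
In particular, uniform error $\epsilon\in(0,1)$ is attained with $L=3$, $M\lesssim\epsilon^{-d/(2s)}$ and $B\lesssim\epsilon^{-1/(2s)}$.
\end{theorem}

\begin{theorem}[Unit weights]\label{thm:unit}
If $d\ge2$ and $L\ge4$, or if $d=1$ and $L\ge5$, then $E_L(M,1)\lesssim M^{-2s/d}$.
\end{theorem}

\begin{theorem}[Sharp order]\label{thm:sharp}
We have $E_L(M,B)\lesssim(M^2\log M)^{-s/d}$ in each of the cases
\[
\text{\rm(i)}\ \ B=1,\ L\ge4+2\lfloor2/d\rfloor;\qquad\qquad
\text{\rm(ii)}\ \ B=M,\ L\ge3+\lfloor2/d\rfloor.
\]
\end{theorem}

The constructions also apply under exactly the hypotheses of \citet{liu}.

\begin{corollary}\label{cor:general}
Instead of Assumption~\ref{ass:tail}, let $\phi$ be smooth, Lipschitz and not a polynomial. Suppose that $|\phi(t)-\one_{t\ge0}|\lesssim\min\{1,1/|t|\}$ on $\R$, or that $|\phi(t)-t_+|\lesssim1$ on $\R$. Then, for some $C=C(\phi,s,d)$,
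\[
E_5(M,M^C)\lesssim M^{-2s/d},\qquad E_{5+2\lfloor2/d\rfloor}(M,M^C)\lesssim(M^2\log M)^{-s/d}.
\]
\end{corollary}

Section~\ref{sec:sketch} explains the ideas, and Appendix~\ref{app:upper} contains the proofs.

\section{Learning Theory: Minimax Risk without a Logarithm}

Let $y_i=f^\star(x_i)+\xi_i$ for $i\le n$. The $x_i$ are i.i.d.\ with an arbitrary law $\rho$ on $\Omega$. The $\xi_i$ are i.i.d.\ centered Gaussians of fixed variance, independent of the inputs. Let $\widehat f_n$ minimize the empirical squared error over the functions of $\cH^{\phi,L}(M_n,1)$ truncated to $[-1,1]$.

\begin{theorem}\label{thm:erm}
Under Assumption~\ref{ass:tail}, take $L=4+2\lfloor2/d\rfloor$ and $M_n^2\log M_n\asymp n^{d/(2s+d)}$. Then, uniformly in $\rho$,
\[
\sup_{f^\star\in\cF^s}\mathbb E\|\widehat f_n-f^\star\|_{L^2(\rho)}^2\lesssim n^{-2s/(2s+d)}.
\]
\end{theorem}

This is the minimax rate for uniform design \citep{stone}. The corresponding bound of \citet{liu} has an extra factor $\log n$ and uses a weight bound of order at least $n^{d/2}$. The proof is in Appendix~\ref{app:erm}.

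\section{The Norm Bottleneck at Small Depth}\label{sec:lower}

\begin{proposition}\label{prop:lower}
Under Assumptions~\ref{ass:tail} and~\ref{ass:an}, the following hold for $M\ge2$ and $B\ge1$.
\begin{itemize}
\item[(a)] $E_2(M,B)\gtrsim(M\log(MB))^{-s/d}$, and $E_L(M,B)\gtrsim(M^2\log(MB))^{-s/d}$ for every fixed $L$.
\item[(b)] $E_3(M,B)\gtrsim\bigl(MB^d\log^{d+1}(MB)\bigr)^{-s/d}$.
\item[(c)] If $d=1$, then $E_4(M,1)\gtrsim M^{-(3/2+\eta)s}$ for every fixed $\eta>0$.
\end{itemize}
\end{proposition}

Part (a) is the standard entropy bound. All parts are proved in Appendix~\ref{app:lower}. Combining them with the upper bounds gives the following.

\begin{corollary}\label{cor:opt}
Under Assumptions~\ref{ass:tail} and~\ref{ass:an}, fix $0<\beta\le\beta'$.
\begin{itemize}
\item[(a)] If $M^\beta\le B\le M^{\beta'}$ and $D=M\min\{M,B^d\}$, then
\[
(D\log^{d+1}M)^{-s/d}\lesssim E_3(M,B)\lesssim D^{-s/d}.
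\]
\item[(b)] The least $L$ with $E_L(M,1)\lesssim M^{-2s/d}$ is $4$ for $d\ge2$ and $5$ for $d=1$. If a polynomial weight bound is allowed, it is $3$ for every $d$.
\item[(c)] If $L\ge4+2\lfloor2/d\rfloor$ and $1\le B\le M^{\beta'}$, then $E_L(M,B)\asymp(M^2\log M)^{-s/d}$.
\end{itemize}
\end{corollary}

\section{Proof Sketches}\label{sec:sketch}

\subsection{Proof Sketch of Theorem~\ref{thm:three}}
We split $f$ into dyadic scales, expand each scale in translates of a kernel, and write the coefficients in binary. Only $O(1)$ digits are needed at the finest scale, and the costs of the coarser scales form a geometric series. It remains to compute a sum of kernels over an arbitrary subset of a grid of spacing $1/(K\Lambda)$.

This grid is a union of $\Lambda^d$ translates of a grid of spacing $1/K$. Each translate receives $O(1)$ neurons of the second layer. For $d\ge2$ they compute $g''(z)u^2$, where $z$ is a rescaled squared distance to the translate. The function $u$ equals $\pm1$ at the selected grid points and $0$ at the others. All the functions $z$ and $u$ come from the same $O(K^d)$ neurons, whose weights are $O(K)$. We take $\Lambda\approx M^{1/d}$ and $K\approx\min\{B,M^{1/d}\}$.

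\subsection{Proof Sketch of Theorems~\ref{thm:unit} and~\ref{thm:sharp}}
To gain the logarithm, we cut the binary table into blocks of about $\log M$ entries. Each neuron of the last hidden layer is assigned a pattern, and $u$ now stores the address of a block that carries it. Random signs make the coefficients of $u$ small. Two neurons, one for each sign, undo the randomization. For $d\ge3$ the first-layer weights are much smaller than $M$, so an extra layer of copies of the input can supply them. Dimensions $1$ and $2$ require separate arguments.

\section{Conclusions}
For the usual smooth activations, the rate $M^{-2s/d}$ needs two hidden layers with weights of size about $M^{1/d}$, or three hidden layers with unit weights (four if $d=1$). We have not determined the exact logarithmic factor in Corollary~\ref{cor:opt}(a). For $d\le2$ we also do not know whether the depths in Theorem~\ref{thm:sharp} are minimal.

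\appendix

\section{Technical Preliminaries}

\subsection{Additional Notations}
It suffices to treat large $M$ and to construct networks of width $O(M)$. Put
\[
\|u\|_{r,n}=\max_{|\alpha|\le r}n^{-|\alpha|}\|D^\alpha u\|_{L^\infty(\R^d)}.
\]
We say that $u$ has \emph{scale} $n\ge1$ if $\|u\|_{r,n}\lesssim1$ for each fixed $r$. Throughout, $\chi\in C_c^\infty((-\frac12,\frac12))$ equals $1$ on $[-\frac14,\frac14]$, and $t_0\in(-1,1)$ satisfies $\phi'(t_0)\ne0$.

\paragraph{Bumps.}
An \emph{$R$-bump} is a function $\psi\in C^R(\R)$ with $\int\psi\ne0$ and $|\psi^{(k)}(t)|\lesssim(1+|t|)^{-R}$ for $k\le R$. Let $\Delta F=F(\cdot+1)-F$. Under Assumption~\ref{ass:tail}, one function $g_0\in\{\phi,\Delta\phi\}$ has a Schwartz derivative with nonzero integral. Then $\psi=\Delta g_0$ is an $R$-bump for every $R$.

Given an $R$-bump $\psi$, let $\Sigma$ be the span of the functions $\psi(at+b)$ with $a\ne0$. A \emph{$\Sigma$-network} takes its activations from a fixed finite subset of $\Sigma$. For $\psi=\Delta g_0$ it expands into a $\phi$-network of the same depth. The expansion multiplies widths and parameters by $O(1)$ and adds $O(1)$ to biases.

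\paragraph{Negligible errors.}
We first fix a kernel order $r$, through Lemma~\ref{lem:scales}, then an auxiliary order $r'\ge2$, and finally $R$. An error is \emph{negligible} if, for any prescribed $A$, it is $O(M^{-A})$ once $r'$ and $R$ are large enough. In statements that do not involve $M$, the size parameter $K$ or $m$ takes its place. Constants may depend on the orders, but the exponents in our bounds on widths and weights do not. Our subnetworks therefore have Lipschitz constants bounded by a fixed power of $M$, and negligible errors stay negligible when we add or compose them.

\paragraph{Kernels.}
A \emph{kernel of order $r\ge2$} is a function $\Psi\in C^{2r+d+1}(\R^d)$ whose derivatives of order $0,\dots,2r+d+1$ are $O((1+|y|)^{-2r-d-1})$, with $\int y^\alpha\Psi=\one_{\alpha=0}$ for $|\alpha|<r$. If $\Psi_0$ has this regularity and decay and $\int\Psi_0\neq0$, solving a Vandermonde system gives a kernel $\sum_{k=1}^rc_kk^d\Psi_0(ky)$. We obtain kernels of the following forms:
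\begin{itemize}
\item an even function $\kappa\in\Sigma$, starting from $\psi(t)+\psi(-t)$;
\item a product $\prod_l\kappa_0(y_l)$ with $\kappa_0\in C_c^\infty((-\frac14,\frac14))$;
\item a radial function $g''(|y|^2)$ with $g\in\Sigma$, starting from $\psi''(|y|^2+b)$.
\end{itemize}
In the last case some $b$ gives a nonzero integral. Otherwise, by Fubini's theorem, the integral over $y\in\R^{2d}$ would also vanish for all $b$. This says $\int_b^\infty\psi''(t)(t-b)^{d-1}dt=0$ for all $b$, and $d$ differentiations give the contradiction $\psi''=0$.

\subsection{Replication and Multiplication}
For a given $B$, define the \emph{load} of hidden layer $\ell$ by
\[
\sum_i\Bigl(1+B^{-1}\max_j|(W_{\ell+1})_{ji}|\Bigr)+B^{-1}\|b_{\ell+1}\|_\infty.
\]
Loads are subadditive when networks are placed in parallel.

\begin{lemma}\label{lem:copy}
Suppose a $\phi$-network of depth $L$ has $W_1,b_1$ bounded by $B$ and all loads $O(M)$. Then its function lies in $\cH^{\phi,L}(O(M),B)$.
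\end{lemma}
\begin{proof}
Replace neuron $i$ by $1+\lfloor B^{-1}\max_j|(W_{\ell+1})_{ji}|\rfloor$ copies, and divide its outgoing weights equally among them. Choose $t_1\in[-1,1]$ with $\phi(t_1)\ne0$. Produce $b_{\ell+1}$ from $O(1+\|b_{\ell+1}\|_\infty/B)$ neurons with constant value $\phi(t_1)$.
\end{proof}

\begin{lemma}\label{lem:gate}
For $j,r\ge1$ there are finitely many numbers $c_k$, $k\in\Z^j$, such that, for $g\in C^{j+r}(\R)$, $h>0$, $z\in\R$ and $v\in\R^j$,
\[
\Bigl|h^{-j}\sum_kc_k\,g(z+hk\cdot v)-g^{(j)}(z)v_1\cdots v_j\Bigr|\le Ch^r|v|^{j+r}\sup_{|t-z|\le Ch|v|}|g^{(j+r)}(t)|.
\]
\end{lemma}
\begin{proof}
Choose $\gamma_0,\dots,\gamma_{j+r-1}$ with $\sum_i\gamma_ii^a=\one_{a=1}$ for $0\le a<j+r$, and put $c_k=\prod_l\gamma_{k_l}$. Expand $g$ at $z$ to degree $j+r-1$. For $|\alpha|<j+r$, the sum $\sum_kc_kk^\alpha$ is $1$ if $\alpha=(1,\dots,1)$ and $0$ otherwise.
\end{proof}

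We call this combination of $O(1)$ neurons a \emph{gate} for $g^{(j)}(z)v_1\cdots v_j$. Its order is $r'$ unless stated otherwise. Take $g=\phi/\phi'(t_0)$, $z=t_0$ and $j=1$. The resulting \emph{identity gate} $\iota_h$ of order $r$ has incoming weights $O(h)$ and outgoing weights $O(1/h)$. For $h\le1$ its derivatives are bounded, and
\begin{equation}\label{eq:id}
|\iota_h(t)-t|\lesssim h^r|t|^{r+1},\qquad|\iota_h'(t)-1|\lesssim h|t|.
\end{equation}
Appending $\iota_h$ with $h=M^{-1/2}$ to a bounded output adds one layer with negligible error. Hence we need only treat the smallest depth in each theorem.

\subsection{Reduction to Lattice Sums}

\begin{lemma}\label{lem:qi}
Let $\Psi$ be a kernel of order $r$, let $I$ be a cube, and let $n,T\ge1$ and $m\ge nT$. Put
\[
Qu(x)=T^{-d}\sum_ku\Bigl(\frac k{mT}\Bigr)\Psi\Bigl(mx-\frac kT\Bigr),
\]
summed over the $k\in\Z^d$ with $k/(mT)$ within distance $1$ of $I$. Then $|D^\gamma(u-Qu)|\lesssim m^{|\gamma|}T^{-r}\|u\|_{r,n}$ on $I$ for $|\gamma|<r$, uniformly in $I$.
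\end{lemma}
\begin{proof}
Put $y_k=mx-k/T$. The omitted terms have $|y_k|\ge m\ge T$, so we may restore them within the claimed error. In the full sum $m^{|\gamma|}T^{-d}\sum_ku(x-y_k/m)D^\gamma\Psi(y_k)$, expand $u$ at $x$ to degree $r-1$. The remainder contributes $O(m^{|\gamma|}(n/m)^r\|u\|_{r,n})$. For $|\alpha|<r$ the function $y^\alpha D^\gamma\Psi$ has $r+d+1$ integrable derivatives. Poisson summation and integration by parts therefore give
\[
T^{-d}\sum_ky_k^\alpha D^\gamma\Psi(y_k)=(-1)^{|\gamma|}\gamma!\,\one_{\alpha=\gamma}+O(T^{-r}).\qedhere
\]
\end{proof}

For $d=1$, $\Psi=\kappa$, $m=nT$ and a fixed interval $I$, the function $Qu$ uses $O(nT^2)$ neurons. Their inner parameters are $O(nT)$ and independent of $u$. Their coefficients are $O(\|u\|_\infty/T)$.

A \emph{lattice sum of resolution $m$} is a function
\[
S(x)=\sum_{k\in\cK}\Psi(mx-c-k),\qquad c\in[0,1)^d,\quad\cK\subset\Z^d\cap[-3m,3m]^d.
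\]

\begin{lemma}\label{lem:bits}
Let $u$ have scale $n$, let $T\ge1$ be an integer, let $m\ge nT$, and let $\Psi$ have order $r$. On $\Omega$, $u$ is within $O(T^{-r})$ of a linear combination of $O(T^{d+1})$ lattice sums of resolution $m$, with coefficients $O(1)$.
\end{lemma}
\begin{proof}
Split $Qu$ according to the residue of $k$ modulo $T$. Expand the positive and negative parts of the values of $u$ in binary, to accuracy $T^{-r}$. This takes $O(\log2T)=O(T)$ digits. Since $T^{-d}\sum_k|\Psi(y_k)|\lesssim1$, rounding costs $O(T^{-r})$.
\end{proof}

\begin{lemma}\label{lem:scales}
Fix $\zeta\in(0,\frac12]$. For $N\ge4$ put
\[
\ell_0=\lceil\zeta\log_2N\rceil,\quad n_\ell=N2^{-\ell},\quad T_\ell=\lfloor2^{\ell/(100d)}\rfloor,\quad A_\ell=n_\ell^{-s}\ \ (\ell<\ell_0),\quad A_{\ell_0}=1.
\]
Every $f\in\cF^s$ is within $O(N^{-s})$ of a sum $\sum_{\ell=0}^{\ell_0}A_\ell u_\ell$ in which $u_\ell$ has scale $n_\ell$. If $r>100ds/\zeta$, this error bound persists when each $u_\ell$ is changed by $O(T_\ell^{-r})$.
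\end{lemma}
\begin{proof}
Extend $f$ to $\R^d$ with norm $O(1)$. Let $\Phi\in C_c^\infty(\R^d)$ be a kernel of order $\lceil s\rceil+1$, and put $f_n=f*n^d\Phi(n\,\cdot)$, which has scale $n$. The function $t\mapsto f(x-t)$ is within $O(|t|^s)$ of a polynomial of degree less than $s$. Such polynomials are reproduced by $\Phi$, and are annihilated by $\Phi-2^{-d}\Phi(\cdot/2)$ and all its derivatives. Hence $\|f-f_n\|_\infty\lesssim n^{-s}$, and $n^s(f_n-f_{n/2})$ has scale $n$. Telescope $f_N$ down to $f_{n_{\ell_0}}$. Finally, $A_\ell\le N^{-s}2^{\ell s/\zeta}$ for all $\ell$, so $\sum_\ell A_\ell T_\ell^{-r}\lesssim N^{-s}$.
\end{proof}

\section{Approximation Theory: Proofs and Technical Details}\label{app:upper}

\subsection{Interpolation by a Shared Layer}
In both lemmas of this subsection, $K\ge2$ is an integer and $R$ is large in terms of $r$ and $d$.

\begin{lemma}\label{lem:select}
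Fix $r\ge1$ and $\varepsilon>0$. There are $O(K)$ functions $\kappa(at-b)$, with $|a|\lesssim1$ and $|b|\lesssim K$, having the following property. For every $c\in\R$ and every $v$ with $\|v\|_{C^{r+1}(\R)}\le1$, some linear combination $q$ with coefficients $O(1)$ satisfies
\[
|q(t)-v(t)|\le\varepsilon\operatorname{dist}(t,c+\Z)^r\qquad(|t|\le K).
\]
\end{lemma}
\begin{proof}
Use Lemma~\ref{lem:qi} on $I=[-K-1,K+1]$, with $n=1$, $m=T$ and $\kappa$ of order $r+1$. It gives $\|w-Qw\|_{C^r(I)}\lesssim T^{-1}\|w\|_{C^{r+1}(\R)}$. For $e\in C^r(I)$ put
\[
Je(t)=\sum_{p\in(c+\Z)\cap I}\chi(t-p)\sum_{k<r}\frac{e^{(k)}(p)}{k!}(t-p)^k.
\]
Then $\|Je\|_{C^{r+1}(\R)}\lesssim\|e\|_{C^r(I)}$. For a large constant $T$, the operator $J(\mathrm{Id}-Q)$ thus has norm at most $\frac12$. Solve $w=v+J(w-Qw)$, so that $\|w\|_{C^{r+1}}\le2$, and set $q=Qw$. The error is $v-q=(\mathrm{Id}-J)(w-Qw)$. Its derivatives of order less than $r$ vanish on $(c+\Z)\cap I$, and its $C^r(I)$ norm is $O(1/T)$. Taylor's theorem gives the claim for $T$ large.
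\end{proof}

\begin{lemma}[Interpolation up to signs]\label{lem:ridge}
Fix $d\ge2$ and $r\ge1$, and let $\psi_1=\Delta^d\psi$. There are $O(K^d)$ functions $F_\nu(y)=\psi_1(w_\nu\cdot y-b_\nu)$, with $|w_\nu|\lesssim1$ and $|b_\nu|\lesssim K$, having the following property. Let $c\in\R^d$, let $Y=(c+\Z^d)\cap[-K-1,K+1]^d$, and let $a\in[-1,1]^Y$. Then there are signs $\epsilon_p$ and a function $u=\sum_\nu\theta_\nu F_\nu$ such that
\[
|\theta_\nu|\lesssim K^{-(d-1)/2}\sqrt{\log K},\qquad|u(y)-\epsilon_pa_p|\lesssim\sqrt{\log K}\,|y-p|^r
\]
for all $\nu$, all $p\in Y$ and all $y$ with $|y-p|_\infty\le1$.
\end{lemma}
\begin{proof}
\emph{Step 1: a continuous estimate.} For a real vector $\mu=(\mu_{p,\alpha})_{p\in Y,|\alpha|<r}$, write $\langle\mu,F\rangle=\sum\mu_{p,\alpha}D^\alpha F(p)$ and
\[
P(\xi)=\langle\mu,e^{i\xi\cdot y}\rangle=\sum_\alpha(i\xi)^\alpha P_\alpha(\xi),\qquad P_\alpha(\xi)=\sum_p\mu_{p,\alpha}e^{i\xi\cdot p}.
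\]
On any cube of side $2\pi$, Parseval's identity gives $\sum_\alpha\int|P_\alpha|^2=(2\pi)^d|\mu|^2$. For $v\in[0,K]^{d-1}$ and $b\in\R$ put
\[
w(v)=\lambda(1,v/K),\qquad G_{j,\mu}(v,b)=\langle\mu,\psi_1^{(j)}(w(v)\cdot y-b)\rangle,
\]
with a constant $\lambda$ chosen below. Apply Plancherel's theorem in $b$ and substitute $\xi=\omega w(v)$. This gives
\begin{equation}\label{eq:radon}
\|G_{j,\mu}\|_{L^2}^2=\frac{K^{d-1}}{2\pi\lambda^d}\int_{\mathcal C}|\omega|^{2j-d+1}|\widehat\psi_1(\omega)|^2|P(\xi)|^2\,d\xi,
\end{equation}
where $\omega=\xi_1/\lambda$ and $\mathcal C=\{\xi:0\le\xi_l/\xi_1\le1\text{ for }l\ge2\}$. On $\mathcal C$ we have $|\xi|\asymp|\omega|$. Also $|\widehat\psi_1(\omega)|\lesssim\min\{|\omega|^d,|\omega|^{-R}\}$. Summing over cubes of side $2\pi$ gives $\|G_{j,\mu}\|_{L^2}^2\lesssim K^{d-1}|\mu|^2$ for $j\le d$.

Now $\partial_bG_{j,\mu}=-G_{j+1,\mu}$ and $\partial_{v_l}G_{j,\mu}=G_{j+1,\mu'}$, where $\langle\mu',F\rangle=\langle\mu,\lambda y_{l+1}F/K\rangle$. Leibniz's rule gives $|\mu'|\lesssim|\mu|$. So $G=G_{0,\mu}$ satisfies $\|G\|_{H^d}^2\lesssim K^{d-1}|\mu|^2$.

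For a lower bound, choose a nondegenerate compact interval $I\subset(0,\infty)$ on which $\widehat\psi_1\ne0$. Take $\lambda$ so large that $\{\xi\in\mathcal C:\omega\in I\}$ contains a cube of side $2\pi r$. Write this cube as the union of $Q_0+2\pi k$, $k\in\{0,\dots,r-1\}^d$. We have $P_\alpha(\xi+2\pi k)=e^{2\pi ik\cdot c}P_\alpha(\xi)$. A polynomial of degree less than $r$ is determined by its values on a grid with $r$ points per side. By compactness, $\sum_k|P(\xi+2\pi k)|^2\gtrsim\sum_\alpha|P_\alpha(\xi)|^2$ for $\xi\in Q_0$. Thus \eqref{eq:radon} gives $\|G\|_{L^2}^2\gtrsim K^{d-1}|\mu|^2$.

\emph{Step 2: discretization.} Divide $[0,K]^{d-1}\times\R$ into cubes $Q$ of side $\tau$, where $1/\tau$ is an integer, with lower corners $e_Q$. The Sobolev and Poincar\'e inequalities give
\[
\sum_Q\int_Q|G-G(e_Q)|^2\lesssim\tau^2\|G\|_{H^d}^2.
\]
For a small constant $\tau$, Step~1 therefore yields $\sum_Q|G(e_Q)|^2\gtrsim K^{d-1}|\mu|^2$.

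For a large constant $C'$ and $|b|>C'K$, we have $|G|\lesssim K^{d/2}|\mu||b|^{-R}$. Such corners contribute $O(K^{2d-1}(C'K)^{1-2R}|\mu|^2)$, so we may discard them. The remaining $O(K^d)$ corners define the functions $F_\nu$. All constants are uniform in $c$, so the family does not depend on $c$.

The matrix $A=(D^\alpha F_\nu(p))_{(p,\alpha),\nu}$ satisfies $|A^{\mathsf T}\mu|^2\gtrsim K^{d-1}|\mu|^2$. Hence it has a right inverse $A^+$ of Euclidean operator norm $O(K^{-(d-1)/2})$.

\emph{Step 3: signs.} Take independent uniform signs $\epsilon_p$. Let $\theta$ be the image under $A^+$ of the vector with entries $\epsilon_pa_p\one_{\alpha=0}$. Then $u-\epsilon_pa_p$ vanishes to order $r$ at $p$, and $|\theta|\lesssim K^{1/2}$. Given polynomially many vectors $e$, Hoeffding's inequality and a union bound provide signs for which all of them satisfy
\[
|e\cdot\theta|\lesssim|e|\,K^{-(d-1)/2}\sqrt{\log K}.
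\]
Use the coordinate vectors, and the vectors $(D^\alpha F_\nu(y))_\nu$ with $|\alpha|=r$ and $y$ in a $K^{-d}$-net of $[-K-2,K+2]^d$.

For every $y$ and $|\alpha|\le r+1$ we have $\sum_\nu|D^\alpha F_\nu(y)|^2\lesssim K^{d-1}$, because the sum over $b$ is bounded for each direction. So the derivatives of $u$ of order $r$ are $O(\sqrt{\log K})$ on the net. Those of order $r+1$ are $O(K^{d/2})$ everywhere, which extends this bound to the whole cube. Taylor's theorem completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:three} (Two Hidden Layers)}

\begin{proposition}\label{prop:plain}
Let $2\le K\le\Lambda\le K^{C_0}$ be integers, with $C_0$ fixed. Let $\Psi=\kappa$ if $d=1$, and $\Psi=g''(|\cdot|^2)$ if $d\ge2$. Every lattice sum of resolution $K\Lambda$ is computed on $\Omega$, with negligible error, by a $\Sigma$-network with two hidden layers such that:
\begin{itemize}
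\item the first layer has parameters $O(K)$, and consists of $O(K^d)$ neurons with outgoing weights $O(1)$ and $O(K)$ neurons with outgoing weights $O(\Lambda^d)$;
\item the second layer has $O(\Lambda^d)$ neurons, zero biases, and outgoing weights $O(K)$.
\end{itemize}
\end{proposition}
\begin{proof}
Put $y=Kx\in[0,K]^d$. The centers $(c+k)/\Lambda$ fall into $\Lambda^d$ classes modulo $\Z^d$. Fix a class $c'+\Z^d$, and let $Z$ be its set of centers with $k\in\cK$. It suffices to compute $\sum_{p\in Z}\Psi(\Lambda(y-p))$ by $O(1)$ neurons of the second layer, from a first layer that does not depend on the class.

Let $p\in c'+\Z^d$ be nearest to $y$, and put $\delta=y-p$. Call $y$ \emph{near} if $|\delta|\le\Lambda^{-1/2}$. By the decay of $\Psi$, the sum differs negligibly from
\begin{equation}\label{eq:near}
\one_{y\text{ near}}\,\one_Z(p)\,\Psi(\Lambda\delta).
\end{equation}
Fix a smooth, odd, nondecreasing function $\varsigma$ with $\varsigma(t)=t$ on $[0,\frac14]$ and $\varsigma(t)=1$ for $t\ge\frac12$. Then $|\varsigma(t)|\ge|t|/2$ for $|t|\le\frac12$.

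\emph{Case $d=1$.} Put $v(y)=\prod_{p'\in Z}\varsigma(y-p')$. This equals $\pm\varsigma(\delta)$ if $p\in Z$ and $\pm1$ otherwise, so it has scale $1$. Lemma~\ref{lem:select} gives $q$ with $|q-v|\le|\delta|^{r'}/8$, and hence $|q|\ge|v|/2$. Use the neuron $\kappa(\Lambda q)$. If $y$ is near and $p\in Z$, it equals $\kappa(\Lambda\delta)+O(\Lambda^{1-r'/2})$, since $\kappa$ is even. Otherwise $|\Lambda q|\gtrsim\Lambda^{1/2}$ and its value is negligible.

\emph{Case $d\ge2$.} The function $y_l\mapsto\varsigma(\delta_l)^2$ is smooth and periodic. Lemma~\ref{lem:select} gives $q_l(y_l)$ within $|\delta_l|^{r'}/8$ of it. Put $z=\Lambda^2\sum_lq_l(y_l)$. Then $z=|\Lambda\delta|^2+O(\Lambda^{2-r'/2})$ if $y$ is near, and $z\ge\Lambda/8$ otherwise.

Take $u$ from Lemma~\ref{lem:ridge}, with order $r'$ and data $\one_Z$. Then $|u|\lesssim\sqrt{\log K}$ on $[0,K]^d$, and $u^2-\one_Z(p)$ is negligible if $y$ is near. So $g''(z)u^2$ differs negligibly from \eqref{eq:near}. Compute it by a gate with $h=K^{-1/2}$. The gate has negligible error and outgoing weights $O(K)$. Its incoming weights are $O(1)$ from the ridge functions and $O(\Lambda^2)$ from the univariate neurons.
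\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Put $K=\min\{B,M^{1/d}\}$, $\Lambda=M^{1/d}$, $N=K\Lambda$ and $\zeta=\min\{\beta d,1\}/2$. Then $K\ge N^\zeta$, so $2^{\ell_0}\le2K$ in Lemma~\ref{lem:scales}. Set
\[
K_\ell=\lceil K2^{-\ell/4}\rceil\gtrsim K^{3/4},\qquad\Lambda_\ell=\lceil\Lambda2^{-\ell/4}\rceil.
\]
Since $K_\ell\Lambda_\ell\ge n_\ell T_\ell$, Lemma~\ref{lem:bits} replaces $u_\ell$ by $O(T_\ell^{d+1})$ lattice sums of resolution $K_\ell\Lambda_\ell$. Compute all of them in parallel by Proposition~\ref{prop:plain}. Each $K_\ell$ is at least a fixed positive power of $M$, so the total error is $O(N^{-s})$.

The first-layer parameters are $O(B)$. As $K_\ell\lesssim B$, each lattice sum has loads
\[
O\bigl(K_\ell^d+\Lambda_\ell^d+K_\ell\Lambda_\ell^d/B\bigr)=O(M2^{-\ell d/4}).
\]
Since $T_\ell^{d+1}\le2^{\ell/50}$, the total loads are $O(M)$. Lemma~\ref{lem:copy} gives a network in $\cH^{\phi,3}(CM,CB)$. Applying this result to $(M/C,B/C)$, with $\beta/2$ in place of $\beta$, proves the theorem.
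\end{proof}

\subsection{Storing a Logarithmic Number of Bits per Weight}

\begin{proposition}\label{prop:code}
Let $d\ge3$, fix $\eta\in(0,\frac1{100}]$, and let $\Psi(y)=\prod_l\kappa_0(y_l)$. For large $m$ put $W=(m^d/\log m)^{1/2}$. Every lattice sum of resolution $m$ is computed on $\Omega$, with negligible error, by a $\Sigma$-network with two hidden layers. The first has parameters $O(m^{1+\eta})$ and load $O(W)$ for $B=1$. The second has $O(W)$ neurons with outgoing weights $O(m^\eta)$.
\end{proposition}
\begin{proof}
Put $y=mx-c$, $H=\lfloor\eta\log_2m\rfloor$, $P=2^H$ and $G=P^2$. Choose a multiple $\Lambda$ of $HG$ with $\Lambda\asymp m^{1/2}H^{1/(2d)}$, and let $K=\lceil m/\Lambda\rceil$. Then $K^d\asymp\Lambda^d/H\asymp W$.

\emph{Step 1: patterns and addresses.} Every $k\in\Z^d$ has a unique representation
\begin{equation}\label{eq:index}
k=\Lambda i+\sigma+((j-1)H+\nu)e_1,\qquad i\in\Z^d,\quad1\le j\le G,\quad0\le\nu<H,
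\end{equation}
where $\sigma\in\{0,\dots,\Lambda-1\}^d$ and $HG$ divides $\sigma_1$. Let $\pi(\sigma,i,j)\in\{0,1\}^H$ list the values $\one_\cK(k)$ as $\nu$ varies. For $x\in\Omega$, only the pairs $(\sigma,i)$ with $i+\sigma/\Lambda\in[-K-1,K+1]^d$ matter.

Choose independent uniform masks $\omega_1,\dots,\omega_G\in\{0,1\}^H$. For each such pair and each $w\in\{0,1\}^H$, the number of $j$ with $\pi(\sigma,i,j)=w\oplus\omega_j$ is binomial with mean $P$. By Chernoff's bound it exceeds $2P$ with probability at most $e^{-P/3}$. There are $O(m^dP)$ triples $(\sigma,i,w)$, so we can fix masks for which none of these numbers exceeds $2P$.

For $1\le t\le2P$, let $a_{\sigma,w,t}(i)$ be the $t$-th such $j$, or $0$ if there is none. With $k$ as in \eqref{eq:index}, put
\[
F_{\sigma,w}(y)=\sum_{i\in\Z^d}\sum_{j,\nu}(w\oplus\omega_j)_\nu\,\Psi(y-k).
\]
The coefficients do not depend on $i$. Hence $F_{\sigma,w}$ is a product of $d$ univariate functions, each of scale $1$ in its variable $y_l$. If $|y-k|_\infty<\frac14$ and $k$ has indices $i,j$, then
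\begin{equation}\label{eq:decode}
S(x)=\sum_{\sigma,w,t}F_{\sigma,w}(y)\,\one_{j=a_{\sigma,w,t}(i)}.
\end{equation}
Indeed, only the $\sigma$ of $k$ contributes. For it, exactly one pair $(w,t)$ has address $j$, and this pair has $w\oplus\omega_j=\pi(\sigma,i,j)$. If no such $k$ exists, then $S$ and all $F_{\sigma,w}$ vanish. The number of terms in \eqref{eq:decode} is $\frac{\Lambda^d}{HG}\cdot P\cdot2P\asymp W$.

\emph{Step 2: two gates per term.} Fix $(\sigma,w,t)$ and write $a=a_{\sigma,w,t}$. Let
\[
J(y_1)=\sum_{k_1\in\Z}\bigl(1+(\lfloor k_1/H\rfloor\bmod G)\bigr)\chi(y_1-k_1).
\]
Take $u$ from Lemma~\ref{lem:ridge}, with order $r'$ and data $a(i)/G$ at the points $i+\sigma/\Lambda$. Put
\[
z^\pm=P\bigl(J(y_1)\mp Gu(y/\Lambda)\bigr).
\]
Where $F_{\sigma,w}\ne0$, we have $J=j$ and $|y/\Lambda-i-\sigma/\Lambda|\lesssim HG/\Lambda\lesssim m^{-1/4}$. There $z^\pm$ differs negligibly from $P(j\mp\epsilon_ia(i))$. Since $j\ge1$ and $a(i)\ge0$, exactly one of the two integers $j\mp\epsilon_ia(i)$ is zero if $j=a(i)$, and neither is zero otherwise.

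Choose $g\in\Sigma$ with $g^{(d)}(0)=1$, which is possible because $\psi^{(d)}\not\equiv0$. By the decay of $g^{(d)}$, the function
\[
\bigl(g^{(d)}(z^+)+g^{(d)}(z^-)\bigr)F_{\sigma,w}
\]
differs negligibly from the corresponding term of \eqref{eq:decode} on all of $\Omega$. Compute it by two gates with $h=P^{-1/d}$. Their outgoing weights are $O(P)$.

\emph{Step 3: the first layer.} The factors of $F_{\sigma,w}$ and the function $J/G$ have scale $m$ in $x$. Lemma~\ref{lem:qi}, with order $r'$ and $T=P$, computes all of them with negligible error from $O(mP^2)$ shared neurons with parameters $O(mP)$. These neurons have outgoing weights $O(P^2)$. Their load is $O(m^{1+4\eta})=O(W)$, because $d\ge3$. The $O(K^d)$ ridge functions are also shared. They have parameters $O(K)$ and outgoing weights $O(P^3K^{-(d-1)/2}\sqrt{\log K})=O(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp} (Sharp Order)}
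In low dimensions we first wind the domain into a cube of dimension $3d$.

\begin{lemma}\label{lem:lift}
Let $d\le2$, let $b\ge1$ be an integer, and let $u$ have scale $b^3$. On $\Omega$, $u$ is a sum of $16^d$ terms $U\circ\Theta$, where $U$ has scale $b$ on $\R^{3d}$ and $\Theta(\Omega)\subset[0,1]^{3d}$. Each coordinate of $\Theta$ is an affine combination, with bounded coefficients, of $O(1)$ functions of the forms $x_l$, $\cos(2\pi bx_l+a)$ and $\cos(2\pi b^2x_l+a)$.
\end{lemma}
\begin{proof}
Let $d=1$. With $t_k=(\theta_2+k)/b^2$, define
\[
V(x,\theta_1,\theta_2)=\sum_{j,k\in\Z}u(t_k)\,\chi\bigl(b(x-t_k)\bigr)\,\chi\bigl(b(\theta_1+j-bt_k)\bigr).
\]
The terms have disjoint supports. Indeed, for two overlapping terms the last factor forces $k-k'=b(j-j')$, and the middle factor forces $|k-k'|<b$. So $V$ has scale $b$. It is $1$-periodic in $\theta_1$ and $\theta_2$, and $V(x,bx,b^2x)=u(x)$.

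The map
\[
\Xi(x,\theta)=(x+3\cos2\pi\theta_1+3\cos2\pi\theta_2,\ \sin2\pi\theta_1,\ \sin2\pi\theta_2)
\]
is a diffeomorphism of $D=(-1,2)\times(-\frac16,\frac16)^2$ onto its image. Suppose that $x\in[0,1]$ and $\Xi(x,\theta)=\Xi(x',\theta')$ with $(x',\theta')\in D$. Then $\cos2\pi\theta_i=\pm\cos2\pi\theta'_i$. A minus sign would give $x-x'>3$, which is impossible. Hence $x=x'$ and $\theta\equiv\theta'$ modulo $\Z^2$.

Choose $\omega\in C_c^\infty((-\frac16,\frac16))$ whose translates by $\frac14\Z$ sum to $1$, and $\chi_0\in C_c^\infty((-1,2))$ equal to $1$ on $[0,1]$. For $a\in\{0,\frac14,\frac12,\frac34\}^2$ put
\[
U_a(\Xi(x,\theta))=\chi_0(x)\omega(\theta_1)\omega(\theta_2)V(x,\theta+a)\qquad((x,\theta)\in D),
\]
and $U_a=0$ outside $\Xi(D)$. Then $U_a$ has scale $b$, and on $[0,1]$ we have
\[
u(x)=\sum_aU_a\bigl(\Xi(x,bx-a_1,b^2x-a_2)\bigr).
\]
Finally, rescale $[-7,7]^3$ to the unit cube. The maps $u\mapsto U_a$ are linear and commute with differentiation in any further variable. For $d=2$ we apply them in each variable in turn.
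\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Use Lemma~\ref{lem:scales} with $N^d=M^2\log M$ and $\zeta=\frac12$. If $d\ge3$, put $d'=d$ and $b_\ell=n_\ell$. If $d\le2$, put $d'=3d$ and $b_\ell=4\lceil n_\ell^{1/3}\rceil$, and apply Lemma~\ref{lem:lift} to $u_\ell$. At level $\ell$ we must now approximate $O(1)$ functions of scale $b_\ell$ on $[0,1]^{d'}$.

\emph{The last two hidden layers.} Apply Lemma~\ref{lem:bits} and Proposition~\ref{prop:code} in dimension $d'$, with $m_\ell=b_\ell T_\ell$ and $\eta=\min\{\frac1{100},\frac s2\}$. Let $W_\ell$ be the resulting value of $W$. We have $m_\ell\lesssim N^{d/d'}\le M^{2/3+o(1)}$ and $\log m_\ell\asymp\log M$. Hence the first-layer parameters are $O(M^{3/4})$, and
\[
W_\ell\lesssim M2^{-\ell d/2}T_\ell^{d'/2}.
\]
The output weights at level $\ell$ are $O(A_\ell N^\eta)$. This is $O(1)$ for $\ell<\ell_0$, because then $A_\ell\le N^{-s/2}$. It is $O(2^{\ell/50})$ for $\ell=\ell_0$. So, for $B=1$, both layers have total load
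\begin{equation}\label{eq:load}
\lesssim\sum_\ell2^{\ell/50}T_\ell^{d'+1}W_\ell\lesssim M\sum_\ell2^{(0.02+0.06-0.5)\ell}\lesssim M.
\end{equation}
The error is $O(N^{-s})$. Before these layers, pass each input coordinate through $\iota_h$ with $h=M^{-1/20}$. The added error is negligible, and the added layer has load $O(M^{0.8})$ for each of the $O(\log M)$ levels. For $d\ge3$ this is the first layer, and its parameters lie in $[-1,1]$. Lemma~\ref{lem:copy} proves (i) in this case.

\emph{Computing $\Theta$.} Let $v$ be a univariate function of scale $M^{3/4}$. Compose $\iota_h$ with the operator of Lemma~\ref{lem:qi}, taking order $r'$ and $T=1/h=M^{1/20}$. This \emph{block} of two hidden layers computes $v$ on $[-1,1]$ with negligible error. Its loads are $O(M^{0.85})$ and its output weights are $O(1)$.

For $d=2$ we have $b_\ell^2\le M^{3/4}$, so parallel blocks compute $\Theta$. For $d=1$ we have only $b=b_\ell\le M^{3/4}$, and we use two blocks in series. Choose a smooth $\omega_1$ with $\omega_1(t)+\omega_1(1-t)=1$ and $\omega_1(t)=0$ for $t\ge\frac34$. The function $\Upsilon(t)=\omega_1(t^2)\cos(b\arccos t)$, extended by zero, has scale $b$. Since $4$ divides $b$,
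\[
\cos b\vartheta=\Upsilon(\cos\vartheta)+\Upsilon(\sin\vartheta).
\]
Taking $\vartheta=2\pi bx+a/b$ gives the frequency $b^2$. The other functions in $\Theta$ pass through a second block that approximates the identity. In total there are $O(\log M)$ blocks. They add two layers for $d=2$ and four for $d=1$, which proves (i).

For (ii), omit every layer of gates $\iota_h$ and do not replicate. What remains is a $\Sigma$-network of depth $3+\lfloor2/d\rfloor$ and width $O(M)$, with parameters $O(M^{0.8})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unit} (Unit Weights)}
For $d\ge3$ the theorem follows from Theorem~\ref{thm:sharp}. For $d\le2$ we use the first layer as an exact change of variables. Choose $c\in(0,1]$ with $\phi'\ne0$ on $[t_0,t_0+c]$. Then
\[
x\mapsto\frac{\phi(t_0+cx)-\phi(t_0)}{\phi(t_0+c)-\phi(t_0)}
\]
is a smooth diffeomorphism of $[0,1]$. Apply it to each coordinate. The target has $W^{s,\infty}$ norm $O(1)$ in the new coordinates, which we again call $x$. This layer has load $O(M)$ as long as the next layer has parameters $O(M)$.

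\paragraph{Dimension two.}
Take $N=M$, $\zeta=\frac12$, $m_\ell=n_\ell T_\ell\le M$ and $\Psi(y)=\kappa(y_1)\kappa(y_2)$. With $y=mx-c$, a lattice sum equals
\[
\sum_{k_1}\kappa(y_1-k_1)\sum_{k_2:\,(k_1,k_2)\in\cK}\kappa(y_2-k_2).
\]
This is a sum of $O(m)$ products of two bounded factors. The factors are combinations of $O(m)$ shared neurons with parameters $O(m)$. Compute each product by a gate with $z=0$, $g''(0)=1$ and $h=m^{-\eta/2}$, with $\eta$ as before. Estimate \eqref{eq:load} holds with $d'=2$ and $W_\ell=m_\ell$. Lemma~\ref{lem:copy} gives $E_4(M,1)\lesssim M^{-s}$.

\paragraph{Dimension one.}
Let $u$ have scale $n$, and let $T$ be an integer exceeding a large constant. Put $K=\lceil\sqrt n\rceil$, $\Lambda=KT$ and $y=Kx$. We approximate $u$ within $O(T^{-r})$ by three hidden layers with loads $O(KT^2)$, the first having parameters $O(KT)$. This suffices. Indeed, in Lemma~\ref{lem:scales} take $N=M^2$ and $\zeta=\frac12$, and let $T$ be a constant multiple of $T_\ell$. The loads then sum to $O(\sum_\ell M2^{-\ell/2}T_\ell^2)=O(M)$, and the total depth is $5$.

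\emph{First two layers.} Let $Q$ be the operator of Lemma~\ref{lem:qi} in the variable $y\in[-1,K+1]$, with scale $1$, $m=T$ and $\kappa$ of order $2r$. It approximates functions of scale $1$ within $O(T^{-r})$ in $C^r$. Its $O(KT^2)$ neurons form the first layer.

Let $\iota=\iota_{1/T}$ have order $r$. The second layer applies $\iota$ to each of these neurons. Let $\widetilde Q$ denote $Q$ with its neurons so modified. By \eqref{eq:id}, $\widetilde Qv=v+O(T^{-r})$ for $v$ of scale $1$. The second layer also computes the real and imaginary parts of
\[
\varrho(y)e^{2\pi i\theta(y)}:=\iota(Q\cos2\pi y)+i\,\iota(Q\sin2\pi y).
\]
By \eqref{eq:id} we can choose $\theta$ so that $|\varrho-1|+|\theta-y|\lesssim T^{-r}$ and $|\theta'-1|\lesssim1/T$, with bounded derivatives of orders $1,\dots,r$. Cutting off $\theta-y$ outside $[0,K]$ extends $\theta$ to a diffeomorphism of $\R$ with the same bounds. The function $w(p)=u(\theta^{-1}(p)/K)$ satisfies $\|w\|_{r,K}\lesssim1$ and $w(\theta(y))=u(x)$.

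\emph{Third layer.} Choose a combination $g$ of dilates of $g_0$ such that $g'$ is a Schwartz kernel of order $r$. For $c\in(\Lambda T)^{-1}\Z$ put
\[
z_c=\frac{\Lambda\varrho}{2\pi}\sin2\pi(\theta-c),\qquad v_c(y)=\sum_{p\in c+\Z}w(p)\chi(3(y-p)).
\]
Here $z_c$ is a linear combination of the two parts above, and $v_c$ has scale $1$. The output is $T^{-1}$ times the sum, over $c\in[0,1)$, of gates for $g'(z_c)\widetilde Qv_c$ of order $r$ with $h=1/T$. There are $\Lambda T$ gates. The $O(1)$ neurons that feed the $z_c$ have outgoing weights $O(\Lambda T)$, and all other outgoing weights are $O(1)$. So all loads are $O(KT^2)$.

\emph{Error.} By Lemma~\ref{lem:gate} and the decay of $g'$ and $g^{(r+1)}$, each gate equals
\[
g'(z_c)v_c+O\bigl(T^{-r}(1+|z_c|)^{-2}\bigr).
\]
Moreover $T^{-1}\sum_{c\in[0,1)}(1+|z_c|)^{-2}\lesssim1$. For fixed $y$, the output is therefore within $O(T^{-r})$ of
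\[
T^{-1}\sum_{p\in(\Lambda T)^{-1}\Z}F(p),\qquad F(p)=w(p)\chi(3(y-p))\,g'\Bigl(\frac{\Lambda\varrho}{2\pi}\sin2\pi(\theta-p)\Bigr).
\]
On the support of $F$ we have $|\theta-p|\le\frac15$. As a function of $\Lambda p$, $F$ and its first $r$ derivatives are $O((1+\Lambda|\theta-p|)^{-2})$. Poisson summation replaces the sum by $\Lambda\int F$, with error $O(T^{-r})$.

Substitute $\sigma=\frac\varrho{2\pi}\sin2\pi(\theta-p)$. The integral becomes $\Lambda\int g'(\Lambda\sigma)\widetilde w(\sigma)\,d\sigma$, where $\|\widetilde w\|_{r,K}\lesssim1$ and $\widetilde w(0)=w(\theta)/\varrho$. By the moment conditions on $g'$, it equals
\[
u(x)/\varrho+O((K/\Lambda)^r)=u(x)+O(T^{-r}).
\]
This completes the proof of Theorem~\ref{thm:unit}.\qed

\subsection{Proof of Corollary~\ref{cor:general}}
Before replication, the networks for Theorems~\ref{thm:three} and~\ref{thm:sharp}(ii) are $\Sigma$-networks of width $O(M)$ with polynomially bounded parameters. Their construction uses only that $\psi$ is an $R$-bump with $R$ large. Take $\psi(t)=(1-t^2)_+^{R+1}$.

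It suffices to approximate $\psi$ within $O(1/X)$ on $[-X,X]$, for large $X$, by two hidden $\phi$-layers with $O(1)$ neurons and parameters $X^{O(1)}$. Indeed, $\psi$ is bounded and Lipschitz. We can then take $X$ to be a large power of $M$ and replace every $\psi$-neuron, which doubles the number of hidden layers.

Since $\phi$ is not a polynomial, each $\phi^{(j)}$ is nonzero at some point $z$. Apply Lemma~\ref{lem:gate} at that point, with $r=1$ and $h$ a large negative power of $X$. One hidden layer then computes the identity, or a product of $O(1)$ numbers of size $O(X)$, to any polynomial accuracy. Let $\lambda$ be a large power of $X$.

If $|\phi(t)-t_+|\lesssim1$, the first layer computes $\lambda^{-1}\phi(\lambda(1\pm t))=(1\pm t)_++O(1/\lambda)$. The second forms $(1-t)_+^{R+1}(1+t)_+^{R+1}$.

In the other case, the first layer computes $t$ and $\phi(\lambda(t\pm1))$. The second forms
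\[
(1-t)^{R+1}(1+t)^{R+1}\bigl(\phi(\lambda(t+1))-\phi(\lambda(t-1))\bigr).
\]
This equals $\psi(t)+O(X^{2R+1}/\lambda)$, because $|a|\,|\phi(\lambda a)-\one_{a\ge0}|\lesssim1/\lambda$ for all $a$.\qed

\section{Learning Theory: Proofs and Technical Details}\label{app:erm}
For Lipschitz $\phi$, the map from parameters to functions on $\Omega$ is Lipschitz with constant $(MB)^{O(1)}$. Discretizing the parameters, as in \citet[Appendix~C]{liu}, gives for $0<\tau\le1$
\begin{equation}\label{eq:cover}
\log\cN(\tau,\cH^{\phi,L}(M,B))\lesssim M^2\log(MB/\tau),
\end{equation}
with $M$ in place of $M^2$ if $L=2$. Truncation does not increase covering numbers.

We use the oracle inequality of \citet[Lemma~4]{sh}. If $f^\star$ and all members of $\mathcal G$ are bounded by $1$, the least squares estimator over $\mathcal G$ satisfies, for $0<\tau\le1$,
\[
\mathbb E\|\widehat f_n-f^\star\|_{L^2(\rho)}^2\lesssim\inf_{g\in\mathcal G}\|g-f^\star\|_{L^2(\rho)}^2+\frac{1+\log\cN(\tau,\mathcal G)}n+\tau,
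\]
with a constant depending only on the noise variance. Take $\tau=1/n$. By Theorem~\ref{thm:sharp}(i) and \eqref{eq:cover}, the risk is at most a constant times
\[
(M_n^2\log M_n)^{-2s/d}+\frac{M_n^2\log(nM_n)}n.
\]
Since $\log(nM_n)\asymp\log M_n$, both terms have order $n^{-2s/(2s+d)}$. This proves Theorem~\ref{thm:erm}.\qed

\section{Supplementary Details to Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:lower}(a) and (b)}
For small $\tau$ we have $\log\cN(\tau,\cF^s)\gtrsim\tau^{-d/s}$ \citep{kt}. If a class $\mathcal G$ approximates $\cF^s$ with error less than $\tau$, then $\cN(2\tau,\cF^s)\le\cN(\tau,\mathcal G)$. Suppose that
\[
\log\cN(\tau,\mathcal G)\lesssim D\log^a(MB/\tau),\qquad1\le D\le(MB)^{O(1)}.
\]
Taking $\tau=c(D\log^a(MB))^{-s/d}$ with $c$ small gives a contradiction. So the worst-case error of $\mathcal G$ is at least this $\tau$. Part (a) now follows from \eqref{eq:cover}.

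For (b), let $z$ be a pre-activation of the second hidden layer. By Assumption~\ref{ass:an}, it is holomorphic and $O(MB^2)$ on the polydisc of radius $c'/B$ around each point of $\Omega$. Cover $\Omega$ by $O(B^d)$ cubes of half-side $c'/(2B)$ with centers in $\Omega$. On each cube, rescaled to $[-1,1]^d$, Cauchy's estimates bound the Taylor coefficients by $O(MB^22^{-|\alpha|})$.

To describe $z$ within $\delta$ on one cube, we thus need $O(\log^d(MB/\delta))$ coefficients with $O(\log(MB/\delta))$ bits each. Changing the at most $M$ pre-activations and the output parameters by $\delta$ changes the output by $(MB)^{O(1)}\delta$. Hence
\[
\log\cN(\tau,\cH^{\phi,3}(M,B))\lesssim MB^d\log^{d+1}(MB/\tau),
\]
and (b) follows.\qed

\subsection{Proof of Proposition~\ref{prop:lower}(c)}
We may assume that $\eta<\frac12$ and that $M$ is large. Fix a large integer $r$. We show that every network in $\cH^{\phi,4}(M,1)$ is simple on some interval of length $1/(3M)$.

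\paragraph{Step 1: variation of the last pre-activations.}
The pre-activations $z_i$ of the second hidden layer are holomorphic and $O(M)$ on a fixed Bernstein ellipse around $[0,1]$. Replace them by Chebyshev truncations of degree $O(\log M)$, changing the output by at most $M^{-2s}$. Their derivatives of each fixed order remain $O(M)$.

From now on differentiate in $t=Mx\in[0,M]$, so that $|z_i^{(k)}|\lesssim M^{1-k}$. For $k\ge2$ the chain rule gives
\[
|(\phi\circ z_i)^{(k)}|\lesssim|\phi^{(k)}(z_i)z_i'|+M^{-1}.
\]
Here $\phi^{(k)}$ is integrable and $z_i$ has $O(\log M)$ monotone pieces. So the pre-activations $Z_j$ of the third hidden layer satisfy
\begin{equation}\label{eq:var}
\int_0^M\max_j|Z_j^{(k)}|\,dt\lesssim M\log M\qquad(2\le k\le r+1).
\end{equation}

\paragraph{Step 2: a good interval.}
Call a zero of $Z_j$ \emph{steep} if $|Z_j'|\ge\sqrt M$ there. By Rolle's theorem, $\int|Z_j''|\ge\sqrt M$ between any two steep zeros. By \eqref{eq:var}, each $Z_j$ has $O(\sqrt M\log M)$ of them.

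Apply Markov's inequality to the $M$ unit intervals in $[0,M]$. Some interval $I$ contains $O(\sqrt M\log M)$ steep zeros in total, and contributes $O(\log M)$ to each integral in \eqref{eq:var}. In particular, $|Z_j^{(k)}|\lesssim\log M$ on $I$ for all $j$ and $2\le k\le r$. Let $I'$ be the middle third of $I$.

Suppose that $Z_j$ has no steep zero in $I$, and put $\lambda=\max_I|Z_j'|$. If $\lambda\le2\sqrt M$, then $|(\phi\circ Z_j)^{(r)}|\lesssim M^{r/2}$ on $I$. Otherwise $|Z_j'|\ge\lambda/2>\sqrt M$ throughout $I$, so $Z_j$ has no zero in $I$ and $|Z_j|\ge\lambda/6$ on $I'$. The rapid decay of $\phi^{(k)}$ for $k\ge2$ then gives $|(\phi\circ Z_j)^{(r)}|\lesssim\log M$ on $I'$.

On $I'$ the output therefore has the form
\begin{equation}\label{eq:simple}
F+\sum_{j\in\mathcal J}c_j\phi(Z_j),\qquad|\mathcal J|\lesssim\sqrt M\log M,\quad|F^{(r)}|\lesssim M^{1+r/2},\quad|Z_j^{(r)}|\lesssim\log M,
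\end{equation}
where $|c_j|\le1$ and the functions $F$ and $Z_j$ are $O(M^3)$.

\paragraph{Step 3: counting.}
Consider the functions on a fixed interval that are $O(M^3)$ and have $r$-th derivative bounded by $D$, where $1\le D\le M^{O(1)}$. Piecewise polynomial approximation covers them at accuracy $M^{-A}$ with entropy $O((DM^A)^{1/r}\log M)$. Apply this with $A=2s+1$ to $F$ and to each $Z_j$, and discretize the $c_j$. For $r$ large, the functions \eqref{eq:simple}, translated to a common interval, have entropy $O(M^{1/2+\eta/2})$ at accuracy $M^{-2s}$.

Put $n=\lceil M^{1/2+\eta}\rceil$. Place $n$ disjoint smooth bumps of width $1/(3n)$ and height $a=c(Mn)^{-s}$, with arbitrary signs, in the middle third of a unit interval. Repeat the same pattern in every unit interval. For small $c$, all $2^n$ resulting functions of $x$ belong to $\cF^s$.

Suppose that $E_4(M,1)<a/4$. Restrict an approximant of each target to its own interval $I'$ and translate. Since $M^{-2s}=o(a)$, this gives $2^n$ functions of the form \eqref{eq:simple} at mutual distance at least $a$. That contradicts the entropy bound. Hence $E_4(M,1)\ge a/4\gtrsim M^{-(3/2+\eta)s}$.\qed

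\end{document}
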